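# Exact Piecewise Convexification of Bilevel Programs with a Generic Nonconvex Follower's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bilevel programs in which the leader chooses from a compact subset of $\mathbb R^n$ and the follower minimizes a nonconvex $C^\infty$ function over a fixed box in $\mathbb R^m$. The follower's objective is perturbed by a polynomial in the follower's variable, with a degree bound depending only on $n$ and $m$. We prove that, for almost every such perturbation, all global solutions of the follower's problem, at all leader decisions, lie on the graphs of $n+1$ continuous maps. The perturbed program is therefore exactly equivalent, for both local and global solutions, to a program with $n+1$ strongly convex followers of $\alpha$BB type whose centres depend continuously on the leader's decision. Its lower level value function is the minimum of $n+1$ continuously differentiable functions. The number $n+1$ is optimal for all $n$ and $m$, and without the perturbation no finite number need suffice. These are existence results and do not provide an algorithm for the centres.

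**Keywords** Bilevel programs · Piecewise convexification · Equilibrium constraints · Continuous selections · Genericity

**Mathematics Subject Classification** 90C26 · 90C31 · 90C33 · 58K40

## 1 Introduction

This paper concerns the bilevel program

$$\min_{x,y}\ F(x,y)\quad\text{s.t. } x\in X,\ y\in\psi(x),\tag{1}$$

where $\psi(x)$ is the set of global solutions of the follower's problem

$$\min_y\ f(x,y)\quad\text{s.t. } y\in Y:=[\underline Y,\overline Y].\tag{2}$$

Throughout, $X\subset\mathbb R^n$ is compact, $\underline Y<\overline Y\in\mathbb R^m$, $F$ is continuous and $f\in C^\infty(\mathbb R^n\times\mathbb R^m)$. We write $\varphi(x)$ for the optimal value of (2).

Two single level reformulations are in common use. The first replaces $y\in\psi(x)$ by $y\in Y$ and $f(x,y)\le\varphi(x)$ [21, 26]. It is exact, but $\varphi$ is nonsmooth. The second uses the Karush-Kuhn-Tucker (KKT) conditions of (2) and gives a mathematical program with equilibrium constraints (MPEC). It fails for a nonconvex follower [19], and even for a convex one it can create spurious local solutions when multipliers are not unique [6].

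Li [15] proposed to combine the two by replacing one nonconvex follower with several convex ones. The box is subdivided, and $f$ is convexified on each piece by the $\alpha$BB method [1, 24]. The point $y$ must then be at least as good as the response of every convex follower. Convergence is obtained as the number of followers tends to infinity, under assumptions that include lower semicontinuity of $\psi$. Smoothing [16] and discretization [11] also give approximations. This raises the question whether finitely many strongly convex followers can replace a nonconvex one exactly, and how many are needed.

We answer it for generic data, allowing the centres of the $\alpha$BB terms to move with $x$. Theorem 4.1 gives a degree $d=d(n,m)$ with the following property. After $f(x,y)$ is replaced by $f(x,y)+p(y)$, for almost any polynomial $p$ of degree at most $d$, there are continuous maps $c_0,\dots,c_n:X\to Y$ such that

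$$\psi(x)\subseteq\{c_0(x),\dots,c_n(x)\}\qquad\text{for every }x\in X.\tag{3}$$

Consequently, $n+1$ strongly convex followers reproduce the feasible set of (1) and its local and global solutions, and $\varphi$ is the minimum of $n+1$ functions of class $C^1$. The count depends neither on $m$ nor on the number of local minimizers of (2), and it cannot be lowered.

The closest earlier results are pointwise or local, or they exclude degenerate minimizers. Mirrlees [19] observed that generically $\psi(x)$ has at most $n+1$ elements. Generic local descriptions of bilevel programs are known for one leader variable [12, 13] and for one unconstrained follower variable [7]. Smooth branches are available when $f(x,\cdot)$ is a Morse function for every $x$, but genericity gives this only for almost every $x$ [4, 10]. If approximately optimal responses are enough, $n+1$ continuous maps are readily obtained from the covering theorem of Ostrand [20]. That argument cannot give exactness, which may fail even for polynomial data (Example 5.2).

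Nor does (3) follow from a pointwise count. Suppose that a mapping on an interval has two values at $0$, of which the first splits in two for $x<0$ and the second for $x>0$. It has at most three values everywhere, yet four continuous maps are needed to cover it. In higher dimensions, branches may also be permuted along loops. For $n\ge2$, degenerate minimizers at which branches merge cannot be perturbed away.

Our proof does not classify these degeneracies. We assign to each parameter value a *weight*, defined through the connectivity of the space of local ways to label the minimizers. Weights are subadditive over distinct minimizers, and for versal families the weight on a stratum of codimension $c$ is at most $c+1$. Such a stratum generically meets the leader's space in dimension at most $n-c$, and $(c+1)+(n-c)=n+1$ labels suffice to extend a labelling across it. The subadditivity is related to the connectivity of graph colouring complexes [5] and of Kozlov's Stirling complexes [14]. The normal forms and the jet count are classical arguments of singularity theory [17, 22, 25], which we repeat for a box.

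Section 2 collects definitions and known results. Section 3 derives the reformulations from (3) and develops weights. Section 4 proves (3) for generic data. Section 5 gives examples showing that the result is sharp.

## 2 Preliminaries

### 2.1 Colourings of Set-valued Mappings

Smooth means $C^\infty$, and "near a set" means on some neighbourhood of that set.

**Definition 2.1** A *finite mapping* on a metric space $Z$ is a set-valued mapping $M$ from $Z$ into a compact metric space, with closed graph and finite, possibly empty, values. Two finite mappings on $Z$ are *isomorphic* if there is a homeomorphism between their graphs commuting with the projections to $Z$.

**Definition 2.2** Let $C$ be a finite set. A *$C$-colouring* of $M$ is a cover of its graph by closed subsets $\Gamma_k$, $k\in C$, each having at most one point over every $z\in Z$.

Thus each $\Gamma_k$ is the graph of a continuous map on a closed subset of $Z$. A point may carry several colours.

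**Remark 2.1** Colourings are preserved by isomorphisms and pull back under continuous maps. Colourings on the members of a finite closed cover can be pasted if they agree on overlaps. Colourings near compact sets $A$ and $B$ that agree near $A\cap B$ can be glued to a colouring near $A\cup B$. To see this, let them agree on an open set $O\supseteq A\cap B$, and use $O$ together with small disjoint neighbourhoods of $A\setminus O$ and $B\setminus O$.

All triangulations are finite, and their simplices are taken to be relatively open.

**Definition 2.3** A triangulation of $Z$ is *adapted* to $M$ if, over each simplex, the graph of $M$ is a nonempty finite disjoint union of graphs of continuous maps. These maps are the *sheets* over the simplex.

### 2.2 The $\alpha$BB Method

For a box $[\underline E,\overline E]$, the $\alpha$BB method adds $\frac\rho2\langle\underline E-z,\overline E-z\rangle$ to the objective. Up to a constant, this term is $\frac\rho2\|z-c\|^2$, where $c$ is the centre of the box. We fix

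$$\rho>\max\Big\{0,\,-\min_{X\times Y}\lambda_{\min}(D_y^2f)\Big\}.$$

Then $f(x,z)+\frac\rho2\|z-c\|^2$ is strongly convex in $z\in Y$ for all $x\in X$ and all $c$.

### 2.3 Known Results

We use the following three results.

**(T1)** [2, Chs. 2 and 9] A closed cube has a semialgebraic triangulation compatible with any finitely many semialgebraic subsets. Its interior has a compatible finite Whitney stratification by smooth semialgebraic manifolds. By cylindrical decomposition, the triangulation can be adapted to any semialgebraic finite mapping with nonempty values.

**(T2)** [8, Chs. I and II] Consider a Whitney stratified manifold. A smooth map into it that is transversal at one point to the stratum through the image is transversal to all strata nearby, and the preimages form a Whitney stratification. The local form of Thom's first isotopy lemma also holds. Namely, let $q$ be a smooth map from the manifold to a Euclidean space, whose restriction to the stratum through $z$ is a submersion at $z$. Then, near $z$, there is a stratum preserving homeomorphism with the product of the fibre through $z$ and a ball, under which $q$ is the projection and that fibre is fixed.

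**(T3)** (Malgrange's preparation theorem [17]) Let $g_1,\dots,g_m$ be smooth germs in $(u,y)$ at the origin. Suppose that $e_1(y),\dots,e_\nu(y)$ span the smooth germs in $y$ modulo the ideal generated by the $g_j(0,\cdot)$. Then every smooth germ in $(u,y)$ has the form $\sum_l\alpha_l(u)e_l(y)+\sum_j\xi_j(u,y)g_j(u,y)$, with $\alpha_l$ and $\xi_j$ smooth.

We also use basic facts about CW complexes [9] and Kan complexes [18]. By convention, $(-1)$-connected means nonempty, and $j$-connectedness imposes no condition for $j\le-2$.

## 3 Reformulation and Colouring

### 3.1 Exact Reformulation

Given continuous maps $c_0,\dots,c_n:X\to Y$, consider the strongly convex followers

$$\min_{z\in Y}\ f^k(x,z):=f(x,z)+\tfrac\rho2\|z-c_k(x)\|^2,\qquad k=0,\dots,n.\tag{4}$$

Let $z_k(x)$ denote their solutions. As in [15], their KKT conditions lead to the MPEC

$$\begin{aligned}\min\ &F(x,y)\\ \text{s.t. }&x\in X,\quad y\in Y,\quad f(x,y)\le f(x,z_k),\\ &\nabla_zf^k(x,z_k)-\lambda_k+\mu_k=0,\\ &0\le\lambda_k\perp z_k-\underline Y\ge0,\quad 0\le\mu_k\perp\overline Y-z_k\ge0,\qquad k=0,\dots,n.\end{aligned}\tag{5}$$

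**Proposition 3.1** Suppose that (3) holds. Then:

(i) For every $x\in X$, the set $\psi(x)$ consists of those $z_k(x)$ for which $f(x,z_k(x))$ is least.

(ii) The projection to $(x,y)$ is a homeomorphism from the feasible set of (5) onto that of (1). It therefore gives bijections between their local solutions and between their global solutions.

(iii) There are $\varphi_0,\dots,\varphi_n\in C^1(\mathbb R^n)$ with $\varphi=\min_k\varphi_k$ on $X$.

**Proof** If $c_k(x)\in\psi(x)$, then $c_k(x)$ minimizes both terms in (4), so $z_k(x)=c_k(x)$. This proves (i) and gives $\min_kf(x,z_k(x))=\varphi(x)$.

The KKT conditions in (5) hold exactly when $z_k=z_k(x)$ and $\lambda_k,\mu_k$ are the positive and negative parts of $\nabla_zf^k(x,z_k(x))$. These are continuous functions of $x$. This proves (ii).

For (iii), note that the compact sets $A_k=\{x\in X:c_k(x)\in\psi(x)\}$ cover $X$. If $A_k$ is empty, put $\varphi_k=f(\cdot,\underline Y)$. Otherwise take a Whitney partition of unity $(\eta_j)$ on $\mathbb R^n\setminus A_k$, with associated points $x_j\in A_k$ [23, Ch. VI]. A point $x$ at distance $\delta>0$ from $A_k$ lies in boundedly many supports, and for these indices $\|\nabla\eta_j(x)\|=O(1/\delta)$ and $\|x-x_j\|=O(\delta)$. Put

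$$\varphi_k=\varphi\ \text{ on }A_k,\qquad \varphi_k=\sum_j\eta_j\,f(\cdot,c_k(x_j))\ \text{ elsewhere}.$$

Then $\varphi_k\ge\varphi$, so $\varphi=\min_k\varphi_k$ on $X$.

For $x',x''\in A_k$, the function $R=f(\cdot,c_k(x'))-f(\cdot,c_k(x''))$ satisfies $R(x')\le0\le R(x'')$. It therefore has a zero on $[x',x'']$. If $x,x',x''$ are within $O(\delta)$ of each other, uniform continuity gives $\nabla R=o(1)$ on their convex hull as $\delta\to0$. Hence $R(x)=o(\delta)$.

It follows that $\varphi_k(x)=f(x,c_k(x''))+o(\|x-x''\|)$ at each $x''\in A_k$. So $\varphi_k$ is differentiable there, with gradient $\nabla_xf(x'',c_k(x''))$. If $x\notin A_k$ and $x''\in A_k$ is nearest to $x$, the same estimates give $\nabla\varphi_k(x)=\nabla_xf(x,c_k(x''))+o(1)$ as $x$ approaches $A_k$. Thus $\nabla\varphi_k$ is continuous. $\square$

By Tietze's extension theorem, (3) follows once $\psi$ has a colouring on $X$ with $n+1$ colours. We now develop tools for constructing one.

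### 3.2 Weights of Set-valued Mappings

Let $\Delta^e$ be the closed $e$-simplex, with $\partial\Delta^0=\emptyset$.

**Definition 3.1** Let $M$ be a finite mapping on $Z$ with $M(z_0)\ne\emptyset$. For a compact polyhedron $E$, an *$E$-family* of $C$-colourings at $z_0$ is the germ along $\{z_0\}\times E$ of a $C$-colouring of $(z,t)\mapsto M(z)$. The *weight* $w(M,z_0)$ is the least integer $w\ge1$ such that every $\partial\Delta^e$-family of $C$-colourings extends to a $\Delta^e$-family whenever $e\ge0$ and $|C|\ge w+e$. If there is no such integer, the weight is $\infty$.

The case $e=0$ says that $M$ can be coloured near $z_0$ with $w$ colours. The weight is invariant under local isomorphisms and homeomorphisms of $Z$. It is also unchanged if $Z$ is replaced by a closed subset outside which $M$ is empty.

**Lemma 3.1** Let $V$ be a convex subset of a Euclidean space, and put $M'(z,v)=M(z)$ on $Z\times V$. Then $w(M',(z_0,v_0))=w(M,z_0)$. In particular, weights are preserved by pullback under a smooth submersion.

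**Proof** A boundary family for $M$ can be pulled back to $Z\times V$, extended there, and restricted to $v=v_0$. This gives $w(M,z_0)\le w(M',(z_0,v_0))$.

Conversely, let $\chi(z,v,t)$ be a $\partial\Delta^e$-family for $M'$. The formula $\chi(z,v+s(v_0-v),t)$, $0\le s\le1$, extends it over a collar of $\partial\Delta^e$. At the inner boundary of the collar it is pulled back from $Z$. It therefore extends over the rest of $\Delta^e$ if $|C|\ge w(M,z_0)+e$. $\square$

**Lemma 3.2** Let $T$ be a triangulation of $Z$ adapted to $M$. Let $h,h':Z'\to Z$ be continuous, and suppose that $h(z)$ and $h'(z)$ always lie in the same simplex. Then $M\circ h$ and $M\circ h'$ are isomorphic.

**Proof** Let $s$ be a sheet over $\sigma$. Its cluster set at a point of $\bar\sigma$ is a nested intersection of compact connected sets, so it is connected. It also lies in a finite value of $M$. Hence $s$ has a continuous extension $\bar s$ to $\bar\sigma$. By connectedness, $\bar s$ restricts to a sheet on each face of $\sigma$.

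Define a bijection of graphs by $(z,s(h(z)))\mapsto(z,s(h'(z)))$, where $s$ runs over the sheets of the common simplex. On each of the finitely many closed sets $\{(z,\bar s(h(z))):h(z)\in\bar\sigma\}$, it takes the value $(z,\bar s(h'(z)))$. It is therefore continuous. By symmetry, so is its inverse. $\square$

Let $\sigma\in T$ have link $\Lambda$, and fix $z_0\in\sigma$. The open star of $\sigma$ is canonically homeomorphic to $S_\sigma\times\sigma$, where

$$S_\sigma=\{z_0\}\cup\{(1-s)z_0+s\ell:\ \ell\in\Lambda,\ 0<s<1\}.$$

The projection onto $S_\sigma$ keeps each point in its simplex. By Lemma 3.2, $M$ is isomorphic on the star to the pullback of $M|_{S_\sigma}$. By Lemma 3.1, the weight is constant on $\sigma$ and equals $w(M|_{S_\sigma},z_0)$. We denote it by $w(\sigma)$.

**Lemma 3.3** Let $T$ be adapted to $M$, and let $A\subseteq B$ be subcomplexes. Suppose that $w(\sigma)+\dim\sigma\le|C|$ for every simplex $\sigma$ of $B\setminus A$. Then every $C$-colouring near $A$ agrees near $A$ with a $C$-colouring near $B$.

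**Proof** We add the simplices in order of increasing dimension. It is thus enough to add one simplex $\sigma$ whose boundary lies in $A$. For a vertex, use the case $e=0$ of Definition 3.1 and Remark 2.1.

Otherwise choose closed balls $D\subset\operatorname{int}D'$ in $\sigma$ so large that the given colouring is defined near $\bar\sigma\setminus\operatorname{int}D$. In the product $S_\sigma\times\sigma$, it determines a $\partial D$-family at $z_0$. By assumption this extends to a $D$-family. Pasting it with the given colouring outside $D$ yields a colouring near $D'$ that agrees with the given one near $\partial D'$. Now apply Remark 2.1 to $D'$ and $A\cup(\bar\sigma\setminus\operatorname{int}D')$. $\square$

The next lemma treats branches that merge into a single point. For a simplex $\tau$ of the link, $\sigma*\tau$ denotes the simplex spanned by $\sigma$ and $\tau$.

**Lemma 3.4** Let $T$ be adapted to $M$, and suppose that $\sigma$ has exactly one sheet. Then

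$$w(\sigma)\le w_0:=\max\big(\{1\}\cup\{w(\sigma*\tau)+\dim\tau:\ \tau\text{ a simplex of }\Lambda\}\big).$$

**Proof** Write the points of $S_\sigma\setminus\{z_0\}$ as $(\ell,s)\in\Lambda\times(0,1)$. By Lemma 3.2, we may identify $M$ there with the pullback of $M_\Lambda(\ell)=M(\ell,\frac12)$. By Lemma 3.1, the weight of $M_\Lambda$ on $\tau$ is $w(\sigma*\tau)$. Since $M(z_0)$ is a singleton, any colouring over $\Lambda\times(0,\delta]\times E$ becomes an $E$-family at $z_0$ when the point over $z_0$ is given all colours.

Let $|C|\ge w_0+e$, and let $\chi$ be a $\partial\Delta^e$-family defined for $s\le\delta$. Divide $\Delta^e$ into an outer collar, a second collar and an inner simplex. For $e=0$ there are no collars. Extend $\chi$ constantly across the outer collar. On the other two closed pieces, give all colours to the point over $z_0$. On the second collar, with coordinate $r\in[0,1]$, use

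$$\chi\big(\ell,(1-r)s+r\delta,t\big),\qquad 0<s\le\delta.$$

At $r=1$ this does not depend on $s$.

It remains to extend a colouring of the pullback of $M_\Lambda$ from $\Lambda\times\partial\Delta^e$ to $\Lambda\times\Delta^e$. First extend it radially to a neighbourhood. Then triangulate $\Lambda\times\Delta^e$ compatibly with its product cells. A simplex in $\tau\times\Delta^e$ has dimension at most $\dim\tau+e$, and its weight is $w(\sigma*\tau)$ by Lemma 3.1. Lemma 3.3 gives the extension. $\square$

We next consider separate groups of branches, which compete for the same colours.

**Lemma 3.5** Let $M=M_1\cup M_2$, where $M_1$ and $M_2$ are finite mappings with disjoint graphs and nonempty values at $z_0$. Then

$$w(M,z_0)\le w(M_1,z_0)+w(M_2,z_0).$$

**Proof** Put $w_i=w(M_i,z_0)$, and fix $C$ and $e$ with $|C|\ge w_1+w_2+e$.

*Step 1: spaces of colourings.* For $B\subseteq C$, let $L_i(B)$ be the simplicial set whose $q$-simplices are the $\Delta^q$-families of $B$-colourings of $M_i$ at $z_0$. Faces and degeneracies are given by pullback. This is a Kan complex, because a simplex retracts onto each of its horns. By Definition 3.1, it is $(|B|-w_i-1)$-connected. Leaving unused colours empty, we regard $L_i(B)$ as a subcomplex of $L_i(C)$. Then $L_i(B)\cap L_i(B')=L_i(B\cap B')$.

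Let $L$ be the corresponding Kan complex for $M$ and $C$. Taking unions of colourings defines a simplicial map

$$N:=\bigcup_{B\subseteq C}L_1(B)\times L_2(C\setminus B)\longrightarrow L.$$

Consider a $\partial\Delta^e$-family for $M$. At each point $(z_0,t)$, the sets of colours used on $M_1$ and on $M_2$ are disjoint. By closedness, neither mapping uses further colours nearby. After a fine triangulation of $\partial\Delta^e$, the family therefore defines a simplicial map to $L$ that factors through $N$. If $N$ is $(e-1)$-connected, this map is null-homotopic. Since $L$ is Kan, it then extends simplicially over the cone, which gives the required $\Delta^e$-family.

It suffices to prove that $N$ is $(e-1)$-connected. From now on we work with geometric realizations.

*Step 2: cells that use all colours of $B$.* Put $\partial L_1(B)=\bigcup_{k\in B}L_1(B\setminus\{k\})$. For nonempty $I\subseteq B$, we claim that

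$$U(B,I)=\bigcup_{k\in I}L_1(B\setminus\{k\})$$

is $(|B|-w_1-2)$-connected. This is known for $|I|=1$. For $k\in B\setminus I$, the intersection of $U(B,I)$ with $L_1(B\setminus\{k\})$ is $U(B\setminus\{k\},I)$. A union of two $j$-connected complexes with $(j-1)$-connected intersection is $j$-connected, so the claim follows by induction on $|I|$.

Consequently the pair $(L_1(B),\partial L_1(B))$ is $(|B|-w_1-1)$-connected. Up to homotopy equivalence, its relative cells have dimension at least $|B|-w_1$.

*Step 3: connectivity of $N$.* Put

$$\widehat N=\bigcup_{B\subseteq C}L_1(B)\times\operatorname{Cone}L_2(C\setminus B).$$

Here all cones have the same apex, and the cone of the empty set is that apex. The space $\widehat N$ deformation retracts onto $L_1(C)$, so it is $e$-connected. It is obtained from $N$ by attaching, in order of increasing $|B|$, the products of pairs

$$\big(L_1(B),\partial L_1(B)\big)\times\big(\operatorname{Cone}L_2(C\setminus B),\,L_2(C\setminus B)\big).$$

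Up to homotopy equivalence, the second pair has relative cells of dimension at least $|C|-|B|-w_2+1$. By Step 2, those of the product have dimension at least $|C|-w_1-w_2+1\ge e+1$. Hence $(\widehat N,N)$ is $e$-connected, and $N$ is $(e-1)$-connected. $\square$

## 4 Perturbation Analysis and Exactness

### 4.1 Versal Families

In this subsection, a *family* is a smooth function $H(u,y)$, where $u$ lies in an open subset of a Euclidean space and $y$ lies near a box or a finite disjoint union of boxes. We write $\psi_H(u)$ for the set of global minimizers over these boxes. The family is *polynomial* if it is a polynomial in $(u,y)$ on each box.

On a box $[\underline Y,\overline Y]$, put

$$\theta_j=(y_j-\underline Y_j)(\overline Y_j-y_j)\,\partial_j,\qquad j=1,\dots,m.$$

For a smooth germ $h$ at a point $y$ of the box, let $J(h)$ be the ideal generated by $\theta_1h,\dots,\theta_mh$. Let $Q_y(h)$ be the quotient of the ring of smooth germs by $J(h)$, and put $\nu_y(h)=\dim Q_y(h)$. At a minimizer, all $\theta_jh$ vanish, so $\nu_y(h)\ge1$. Write $\mathfrak m$ for the maximal ideal. Nakayama's lemma gives

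$$\nu_y(h)\le k\iff \operatorname{codim}\big(J(h)+\mathfrak m^{k+1}\big)\le k,\tag{6}$$

and in this case $\mathfrak m^k\subseteq J(h)$.

After a translation and reflections, the point is the origin and the box is locally an orthant $\{y:y_j\ge0,\ j\in A\}$. Up to units, we then have

$$\theta_j=y_j\partial_j\quad(j\in A),\qquad \theta_j=\partial_j\quad(j\notin A).\tag{7}$$

These fields generate the vector fields tangent to the hyperplanes $y_j=0$, $j\in A$. Flows of such fields preserve the orthant and identify the corresponding algebras $Q$.

**Definition 4.1** The family $H$ is *versal* at $u$ if $\psi_H(u)$ is finite and the partial derivatives $\partial_{u_l}H(u,\cdot)$, together with the constant function $1$, span

$$\bigoplus_{y\in\psi_H(u)}Q_y(H(u,\cdot)).$$

The following normal form shows that distinct minimizers of a versal family are governed by independent parameters.

**Lemma 4.1** Let $H$ be versal at $u_0$, with $\psi_H(u_0)=\{y^1,\dots,y^r\}$. There are polynomial families $P_i(b_i,y)$ on boxes $Y_i$ and a smooth submersion

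$$a=(t_2,\dots,t_r,b_1,\dots,b_r),\qquad a(u_0)=0,$$

defined near $u_0$, with the following properties. Put $t_1=0$, and let $P$ be the family on $Y_1\sqcup\dots\sqcup Y_r$ that equals $t_i+P_i(b_i,y)$ on $Y_i$.

(i) Near $u_0$, $\psi_H$ is isomorphic to $\psi_P\circ a$. The minimizers near $y^i$ correspond to those in $Y_i$.

(ii) The families $P,P_1,\dots,P_r$ are versal at all parameters near $0$.

**Proof** Take $u_0=0$ and work near one minimizer in the coordinates (7). Put $h=H(0,\cdot)$ and $\nu=\nu_0(h)$.

We first make $h$ polynomial. Let $h_0$ be its Taylor polynomial of degree $\nu+1$, and put $h_s=h_0+s(h-h_0)$. We have $\theta_j(h-h_0)\in\mathfrak m^{\nu+1}$. By Nakayama's lemma, the $\theta_jh_s$ generate an ideal containing $\mathfrak m^\nu$ in the ring of germs in $(s,y)$ at any point $(s_0,0)$. Hence $h-h_0=\sum_j\xi_j\theta_jh_s$, with $\xi_j(s,0)=0$. The field $\partial_s-\sum_j\xi_j\theta_j$ annihilates $h_s$ and is tangent to $\{y=0\}$. Finitely many such local flows carry $h$ to $h_0$. We may thus assume that $h$ is a polynomial.

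Choose monomials $e_1=1,e_2,\dots,e_\nu$ forming a basis of $Q_0(h)$, and put $E(u,v,y)=H(u,y)+\sum_lv_le_l(y)$. By (T3),

$$\partial_{u_1}E=\sum_l\alpha_l(u,v)e_l+\sum_j\xi_j\theta_jE.$$

The field $\partial_{u_1}-\sum_l\alpha_l\partial_{v_l}-\sum_j\xi_j\theta_j$ annihilates $E$, and its $(u,v)$-components do not depend on $y$. Start at $v=0$, follow its flow to $u_1=0$, and repeat for the other coordinates of $u$. This gives smooth functions $v_l$ and orthant preserving local diffeomorphisms $\Phi_u$ such that

$$H(u,\Phi_u(y))=h(y)+\sum_lv_l(u)e_l(y),\qquad \Phi_0=\mathrm{id},\quad v(0)=0.\tag{8}$$

Differentiation shows that $\partial_uH(0,\cdot)=\sum_l\partial_uv_l(0)e_l$ in $Q_0(h)$.

Carry this out at each $y^i$, and mark the resulting objects by a superscript $i$. Define

$$t_i=v^i_1-v^1_1,\qquad b_i=(v^i_l)_{l\ge2},\qquad P_i(b_i,y)=h^i(y)+\sum_{l\ge2}b_{il}e^i_l(y).$$

Versality says that $a$ is a submersion at $0$. Let $Y_i$ be the intersection of the orthant with a small cube on which $0$ is the only minimizer of $h^i$. For small $u$, all minimizers of $H(u,\cdot)$ lie in the disjoint feasible sets $\Phi^i_u(Y_i)$. Thus (8) gives the homeomorphism of graphs required in (i).

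For (ii), fix $i$ and drop the superscript. By (T3), there are identities

$$y_je_l=\sum_{l'}\alpha_{jll'}(b_i)e_{l'}\quad\text{modulo }(\theta_1P_i,\dots,\theta_mP_i),$$

valid on a fixed neighbourhood of the origin. For small $b_i$, all minimizers of $P_i(b_i,\cdot)$ lie in this neighbourhood. Take finitely many of them, and form the direct sum of the quotients by $J+\mathfrak m^k$ at these points. In this sum, the span of the $e_l$ contains $1$ and is closed under multiplication by the coordinates. It therefore contains all polynomials, and hence is the whole sum.

These sums have dimension at most $\nu$ for every $k$. So there are at most $\nu$ minimizers, and by (6) the $e_l$ span the sum of their algebras $Q$. Thus $P_i$ is versal. The derivatives with respect to the $t_i$, together with $1$, supply an independent constant on each $Y_i$. Hence $P$ is versal too. $\square$

We can now prove the central estimate.

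**Proposition 4.1** Let $H$ be a polynomial family that is versal at every point of a closed cube $K$. Let $T$ be a semialgebraic triangulation of $K$, compatible with $\partial K$ and adapted to $\psi_H$. Then every simplex $\sigma\subset\operatorname{int}K$ satisfies

$$w(\sigma)\le1+\operatorname{codim}\sigma.$$

**Proof** We use strong induction on $c=\operatorname{codim}\sigma$, simultaneously for all $H$, $K$ and $T$. Let $r$ be the number of sheets over $\sigma$.

*Case (I): $r=1$.* For a simplex $\tau$ of the link, $\sigma*\tau$ lies in $\operatorname{int}K$ and has codimension $c-\dim\tau-1$. By induction, $w(\sigma*\tau)+\dim\tau\le c$. Lemma 3.4 gives $w(\sigma)\le\max\{1,c\}$. This includes $c=0$, when the link is empty.

*Case (II): $r\ge2$.* Apply Lemma 4.1 at a point $u_0\in\sigma$. Let $\gamma_i(b_i)$ be the minimum of $P_i(b_i,\cdot)$ on $Y_i$. This function is continuous and semialgebraic. By (T1), choose a triangulation $T_i$ adapted to $\psi_{P_i}$ on a small cube centred at $0$ on which $P_i$ is versal.

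For interior simplices $\sigma_i\in T_i$ of codimensions $c_i$, the semialgebraic set

$$\big\{(t,b):\ b_i\in\sigma_i\ \text{ and }\ t_i+\gamma_i(b_i)=\gamma_1(b_1)\ \text{ for all }i\big\}\tag{9}$$

has codimension $r-1+\sum_ic_i$. Its preimage under the submersion $a$ is a finite union of smooth manifolds of at least this codimension.

At every point of $\sigma$ near $u_0$, there is a minimizer near each $y^i$. The finitely many preimages of the sets (9) therefore cover $\sigma$ near $u_0$. By comparing dimensions, we find $u_1\in\sigma$ such that $a(u_1)$ lies in a set (9) with

$$\sum_{i=1}^r(c_i+1)\le c+1.\tag{10}$$

In particular, $c_i<c$ for each $i$. By induction, $w(\sigma_i)\le c_i+1$.

Replace $t_i$ by $s_i=t_i+\gamma_i(b_i)-\gamma_1(b_1)$, so that $s_1=0$. This is a homeomorphic change of parameters. The part of $\psi_P$ in $Y_i$ equals $\psi_{P_i}(b_i)$ on the closed set $\{s_i\le s_j\text{ for all }j\}$, and it is empty elsewhere. This closed set is the product of the $b_i$-space and a convex set. By Lemma 3.1, the part in $Y_i$ has weight $w(\sigma_i)$ at $a(u_1)$. Lemmas 3.1 and 3.5, together with (10), now give

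$$w(\sigma)=w(\psi_P,a(u_1))\le\sum_iw(\sigma_i)\le c+1.\qquad\square$$

The leader's variable alone need not give a versal family. The next lemma transfers the estimate to transversal slices.

**Lemma 4.2** Let $P$ be a polynomial family that is versal on a closed cube $K\subset\mathbb R^N$. There is a finite stratification of $\operatorname{int}K$ with the following property. Let $a$ be a smooth map from an open subset of $\mathbb R^n$ to $\operatorname{int}K$, transversal to all strata. Then every point of its domain has a compact neighbourhood with a triangulation adapted to $\psi_P\circ a$ in which all interior simplices satisfy

$$w(\sigma)+\dim\sigma\le n+1.\tag{11}$$

**Proof** By (T1), choose a triangulation as in Proposition 4.1 and a compatible semialgebraic Whitney stratification of $\operatorname{int}K$. Each stratum $S$ lies in a simplex, so the weight on $S$ is at most $1+\operatorname{codim}S$.

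We first show that a transversal map preserves weights:

$$w(\psi_P\circ a,x)=w(\psi_P,a(x)).\tag{12}$$

The map $\tilde a(x',v)=a(x')+v$, $v\in\mathbb R^N$, is a submersion. By Lemma 3.1, the weight of $\psi_P\circ\tilde a$ at $(x,0)$ is the right side of (12). By transversality of $a$, the projection to $v$ is a submersion at $(x,0)$ on the preimage of the stratum through $a(x)$. By (T2) and Lemma 3.2, $\psi_P\circ\tilde a$ is isomorphic, after a local homeomorphism, to $(x',v)\mapsto\psi_P(a(x'))$. Lemma 3.1 gives (12).

Now fix $x$, and let $a^0$ be the affine approximation of $a$ at $x$. It is transversal to all strata near $x$. Triangulate a small closed cube centred at $x$ semialgebraically, compatibly with its boundary and with the sets $(a^0)^{-1}(S)$. This triangulation is adapted to $\psi_P\circ a^0$. A simplex in $(a^0)^{-1}(S)$ has dimension at most $n-\operatorname{codim}S$. If it is interior, (12) for $a^0$ bounds its weight by $1+\operatorname{codim}S$. Thus (11) holds for $a^0$.

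Finally, put $a^s=(1-s)a^0+sa$. The map $(x',s)\mapsto a^s(x')$ is transversal to all strata near $\{x\}\times[0,1]$. Refine the resulting Whitney stratification by making the line $\{x\}\times\mathbb R$ a stratum. The Whitney conditions persist, since this line is a submanifold of a stratum. Apply (T2) to the projection to $s$, and use compactness of $[0,1]$. We obtain a local homeomorphism $g$ fixing $x$ such that $a(g(x'))$ and $a^0(x')$ always lie in the same stratum. By Lemma 3.2, $\psi_P\circ a\circ g$ is isomorphic to $\psi_P\circ a^0$. If the cube is small enough, $g$ carries its triangulation to the required one. $\square$

### 4.2 Generic Exactness

Let $\mathcal P_d$ be the space of real polynomials in $y\in\mathbb R^m$ of degree at most $d$, with Lebesgue measure. Consider the family

$$H((x,p),y)=f(x,y)+p(y),\qquad (x,p)\in\mathbb R^n\times\mathcal P_d,\quad y\in Y.\tag{13}$$

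**Lemma 4.3** There is $d=d(n,m)$ such that, for every smooth $f$ and almost every $p\in\mathcal P_d$, the family (13) is versal at $(x,p)$ for all $x\in\mathbb R^n$.

**Proof** We begin with Tougeron's argument [25]. Fix $A$ in (7). By (6), the condition $\nu_0(h)>k$ defines an algebraic set $W_k$ in the space of $(k+1)$-jets.

Let $h$ be a polynomial of degree at most $k+1$, and put $\tilde h=h+\sum_jy_j^{k+2}$. Each $\theta_j\tilde h$ is a nonzero multiple of $y_j^{k+1}$ or $y_j^{k+2}$, plus terms of lower degree. Hence $\nu_0(\tilde h)\le k':=(k+2)^m$. The set $W_{k'}$ lies over $W_k$, and we have just shown that it meets each fibre of the truncation map in a proper algebraic subset. Therefore $\operatorname{codim}W_{k'}\ge\operatorname{codim}W_k+1$. We can thus choose $k=k(n,m)\ge1$ such that $\operatorname{codim}W_k>n+m$ for every $A$.

Put $d=(n+2)(k+1)$. Polynomials of degree at most $rl-1$ take arbitrary $(l-1)$-jets at $r$ distinct points. We use this fact three times.

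First, let $y$ range over a relatively open face of $Y$. The map sending $(x,y,p)$ to the $(k+1)$-jet of $f(x,\cdot)+p$ at $y$ is a submersion. The preimage of $W_k$ is a finite union of manifolds of dimension less than $\dim\mathcal P_d$. Its projection to $\mathcal P_d$ is therefore null. So, for almost every $p$, all minimizers at all $x$ satisfy $\nu\le k$.

Second, let $n+2$ distinct points range over prescribed relatively open faces. Require that each be critical on its face and that their objective values agree. These equations are submersive in $p$. Their solutions $(x,y^0,\dots,y^{n+1},p)$ form a manifold of dimension $n+\dim\mathcal P_d-(n+1)$. Its projection to $\mathcal P_d$ is also null. So, for almost every $p$, there are at most $n+1$ minimizers at every $x$.

Third, for the remaining $p$ we have $\mathfrak m^k\subseteq J$ at each of at most $n+1$ minimizers. By interpolation, $\mathcal P_d$ maps onto the direct sum of their algebras $Q$. This is versality. $\square$

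**Theorem 4.1** For all $n,m\ge1$ there is an integer $d$ with the following property. Let $f\in C^\infty(\mathbb R^n\times\mathbb R^m)$, and let $Y\subset\mathbb R^m$ be a compact box with nonempty interior. For almost every $p\in\mathcal P_d$, the follower's problem with objective $f(x,y)+p(y)$ satisfies the following on every compact set $X\subset\mathbb R^n$.

(i) There are continuous maps $c_0,\dots,c_n:X\to Y$ with $\psi(x)\subseteq\{c_0(x),\dots,c_n(x)\}$ for all $x\in X$.

(ii) For every $F$, the bilevel program (1) is equivalent to the MPEC (5) of the $n+1$ strongly convex followers (4). The projection to $(x,y)$ identifies their feasible sets, their local solutions and their global solutions.

(iii) The value function is, on $X$, the minimum of $n+1$ functions of class $C^1$.

**Proof** Take $d$ from Lemma 4.3. By Lemma 4.1, each versal point of (13) has an open neighbourhood on which $\psi_H$ is isomorphic to $\psi_P\circ a$. Here $P$ is a polynomial family that is versal on a cube $K$, and $a$ is a submersion into $\operatorname{int}K$. Countably many such neighbourhoods cover all versal points. For each of them, fix the stratification of Lemma 4.2.

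By Sard's theorem, for almost every $p$, all the maps $a(\cdot,p)$ are transversal to all the corresponding strata. Fix such a $p$ for which the conclusion of Lemma 4.3 also holds, and put $\psi=\psi_H(\cdot,p)$. By Lemma 4.2, every point of $\mathbb R^n$ has a neighbourhood with a triangulation adapted to $\psi$ whose interior simplices satisfy (11). Subdivision preserves these properties.

Cover $X$ by compact sets $X_1,\dots,X_q$, each in the interior of such a neighbourhood. We construct a colouring with $n+1$ colours near their union by induction. Suppose that one is given on an open set $O$ containing $X'=X_1\cup\dots\cup X_{j-1}$. Subdivide the triangulation around $X_j$ so finely that:

- every closed simplex meeting $X_j$ lies in the interior of the triangulated neighbourhood;
- every closed simplex meeting $X'\cap X_j$ lies in $O$.

Let $B$ and $A$, respectively, be the subcomplexes generated by these simplices. By (11) and Lemma 3.3, there is a colouring near $X_j$ that agrees with the given one near $X'\cap X_j$. Remark 2.1 gives a colouring near $X'\cup X_j$, which completes the induction.

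Restrict the resulting colouring to $X$. Each colour is the graph of a continuous map from a closed subset of $X$ to $Y$. Extending it coordinatewise by Tietze's theorem gives $c_k$. This proves (i). Statements (ii) and (iii) follow from Proposition 3.1 applied to $f+p$. $\square$

**Remark 4.1** One may have followers with $C^\infty$ data instead, at the price of strong convexity. Extend $c_k$ continuously to $\mathbb R^n$. Cover the complement of its graph by countably many sets $B_j\times\{\ell_j>0\}$, where $B_j$ is an open ball, $\ell_j$ is affine, and $\ell_j\circ c_k<0$ on $B_j$. Let $\eta_j\ge0$ be smooth and positive exactly on $B_j$. Let $\zeta\ge0$ be smooth and convex, with zero set $(-\infty,0]$. For sufficiently small $\varepsilon_j>0$, the function

$$\sum_j\varepsilon_j\,\eta_j(x)\,\zeta(\ell_j(z))$$

is smooth, is convex in $z$, and has $c_k(x)$ as its only minimizer. Statement (ii) holds, with the same proof, for this function in place of $f^k$.

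## 5 Examples

A follower on $Y$ with a continuous objective and a unique solution has a continuous response. Finitely many such followers, with responses $z_k$, give an exact reformulation of the form (5) only if

$$\min_kf(x,z_k(x))=\varphi(x)\qquad\text{for all }x\in X.\tag{14}$$

The following examples therefore apply to every construction of this kind.

**Example 5.1** (The number $n+1$ is optimal.) Let $X=[-1,1]^n$ and $Y=[-1,n+1]^m$. Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials for the nodes $0,\dots,n$, and put

$$f(x,y)=\prod_{i=0}^n(y_1-i)^2+\sum_{i=1}^nx_i\ell_i(y_1)+\sum_{j=2}^my_j^2.$$

At $x=0$ there are exactly $n+1$ global minimizers, all interior and nondegenerate. They continue to local minimizers $y^i(x)$ with values $\gamma_i(x)$. The map $x\mapsto(\gamma_i(x)-\gamma_0(x))_{i=1}^n$ has the identity as its derivative at $0$.

Hence, for every sufficiently $C^2$-small perturbation of $f$, there is $x^*$ near $0$ at which all $n+1$ values agree and this map is a local diffeomorphism. For each $i$, there are points converging to $x^*$ at which $y^i$ is the unique global minimizer. If (14) holds, some $z_k$ agrees with $y^i$ along a subsequence. Then $z_k(x^*)=y^i(x^*)$. These $n+1$ points are distinct, so at least $n+1$ followers are needed.

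The gradients $\nabla\gamma_i(x^*)$ are also distinct. The same argument applied to gradients shows that $\varphi$ is not the minimum of $n$ functions of class $C^1$. Thus $n+1$ cannot be lowered in any part of Theorem 4.1.

**Example 5.2** (The perturbation is needed.) Let $X=[-1,1]^2$, $Y=[-2,2]^2$ and

$$f(x,y)=(\|y\|^2-1)^2-\langle x,y\rangle.$$

For a unit vector $v$ and small $s>0$, the minimizer at $x=sv$ is unique, and it tends to $v$ as $s\to0$. If finitely many continuous maps satisfied (14), every unit vector would be one of the points $z_k(0)$. This is impossible. A small linear perturbation of the follower's objective only translates $x$, so linear perturbations do not suffice either.

**Example 5.3** (The branches need not be Lipschitz.) Let $X=[-1,1]^2$, $Y=[-1,1]$ and

$$f(x,y)=y^4+x_1y^2+x_2y+p(y),$$

where $p$ is any sufficiently $C^4$-small polynomial. The equations $\partial_yf=\partial_y^2f=\partial_y^3f=0$ have a solution $(x^*,y^*)$ near the origin. Since $\partial_y^4f>0$ on $Y$, the function $f(x^*,\cdot)$ is strictly convex, with minimizer $y^*$. Changing $x_2$ by a small amount $s$ moves the minimizer by a distance of order $|s|^{1/3}$. No finite family of Lipschitz maps can therefore satisfy (14).

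Followers on $Y$ with smooth data and uniformly strongly convex objectives have Lipschitz responses. So the strong convexity in Theorem 4.1 and the smoothness in Remark 4.1 cannot in general be obtained together.

## 6 Conclusions

We have shown that a smooth nonconvex follower on a fixed box can, after almost every polynomial perturbation of a suitable bounded degree, be replaced exactly by $n+1$ strongly convex followers on any compact set of leader decisions in $\mathbb R^n$. The reason is that all of its global minimizers lie on $n+1$ continuous branches, including at ties and at degenerate minimizers. The number of branches is optimal, and genericity cannot be omitted.

The branches contain global information about the follower's problem, and the proof gives no efficient way to compute them. In particular, it does not remove the computational hardness established in [3]. Finding the least admissible degree $d(n,m)$, and treating follower constraints that depend on the leader's decision, remain open.
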